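\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\xs}{\mathring{x}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\p}[1]{\left(#1\right)}
\newcommand{\eqr}[1]{Eq.~\eqref{eq:#1}}
\newcommand{\ALG}{\textsc{Sinh-Betting}}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Reward}{Reward}
\DeclareMathOperator{\E}{E}

\title{A Short Proof of No-Regret Bounds for\\
Unconstrained Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner can compete with every point of $\R^n$ at once while
risking only a constant total loss.  Streeter and McMahan proved this with a
bound that adapts to both the comparator and the observed squared gradients.
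We give a short, self-contained proof of their guarantee, constants included.
If $G$ is the sum of the gradients and $V$ is four plus the sum of their
squares, we play the derivative in $G$ of $\cosh(G/\sqrt V)/V$.  The
inequality $e^z\le(1+z)(1+z^2)$ shows that the reward of each round covers
the change in this potential, with no error term.  The argument needs no
restarts, mixture of learning rates, or auxiliary learner.
\end{abstract}

\section{Introduction}

Online gradient descent must be tuned to the distance between its starting
point and the comparator, and in an unconstrained problem that distance is
unknown.  Streeter and McMahan~\cite{sm12} showed that not knowing it costs
only a logarithmic factor.  Their strategy was to earn a reward exponential
in the normalized sum of the gradients, while never losing more than a fixed
budget~$\eps$.

The difficulty lies in the reward guarantee.  The potential
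$\exp(\eta|G|)$ has a corner at $G=0$, which costs something whenever the
gradient sum $G$ changes sign.  The potential $\exp(\eta G)$ is smooth, but
for $G<0$ it grows when we lower $\eta$, as we must if the horizon is
unknown.  The potential $\cosh(\eta G)$ has neither defect.  It is a sum of
two exponentials, so one scalar inequality controls a round, and it is
monotone in $\eta$, so lowering $\eta$ is free.  Each round inflates it by a
second-order factor $1+\eta^2g^2$.  When $\eta=1/\sqrt V$, this is
\emph{exactly} the factor by which the running sum of squares $V$ grows, so
dividing the potential by $V$ cancels it.

\paragraph{Notation and Problem Statement}
We keep the setting and notation of~\cite{sm12}.  In round $t=1,\dots,T$ the
player chooses $x_t\in\R^n$ and then sees $g_t\in[-1,1]^n$.  With
$g_{1:t}=g_1+\dots+g_t$, define
\[
 \Reward=\sum_{t=1}^T g_t\cdot x_t,
 \qquad
 \Regret(\xs)=g_{1:T}\cdot\xs-\Reward .
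\]
Let $H_i=\sum_{t=1}^T g_{t,i}^2$ and $H=\sum_{i=1}^n H_i$.  The player knows
none of $T$, $H_i$, $\xs$.  Our upper bounds hold for every gradient
sequence.  They therefore cover convex losses $\ell_t$ as well: if $-g_t$ is
a subgradient at $x_t$, then
$\ell_t(x_t)-\ell_t(\xs)\le g_t\cdot(\xs-x_t)$.  Logarithms are natural, and
$0\log0=0$.

\paragraph{Comparison of Regret Bounds}
The main theorem of~\cite{sm12} (Theorem~5 there, with Theorem~4 as its
one-dimensional case) provides, for each $\eps>0$, an algorithm such that for
all $T$ and $\xs$,
\begin{align}
 \Regret(\xs)&\le\eps+c\sum_{i=1}^n|\xs_i|\sqrt{H_i+1}
   \p{\log\p{\frac n\eps|\xs_i|(2H_i+2)^{5/2}}-1},\label{eq:coord}\\
 \Regret(\xs)&\le\eps+c\,\norm{\xs}_2\sqrt{H+n}
   \p{\log\p{\frac n\eps\norm{\xs}_2(2H+2)^{5/2}}-1},\label{eq:ltwo}
\end{align}
where $c=\sqrt2/(\sqrt2-1)=2+\sqrt2$.\footnote{In~\cite{sm12}, \eqr{ltwo} is
printed with $\norm{\xs}_2^2$ inside the logarithm.  For $\norm{\xs}_2\ge1$
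that version follows from ours.  No algorithm satisfies it for all $\xs$ and
$\eps$: with $n=1$, every $g_t=0$, and $\xs=\eps=2^{-5/2}$, regret is $0$
while the printed bound is $(1-c)\eps<0$.}
We prove both bounds for a different algorithm, \ALG, which stores two
numbers per coordinate and has a closed-form update.  The complete proof is
in Sections~\ref{sec:rr} and~\ref{sec:alg}.  It also gives a bound with
leading constant $1$ in place of $c$ and exponent $3/2$ in place of $5/2$.
Sections~\ref{sec:free} and~\ref{sec:lower} are supplements: the first
removes the dependence on $n$, and the second reproves the accompanying lower
bound.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|p{6.2cm}|}
\hline
\rule{0pt}{2.3ex}Method & Scale & Factor & What the analysis uses\\
\hline
\rule{0pt}{2.3ex}Reward doubling \cite{sm12} & $H$ & $\log$
  & two nested levels of restarts\\
Smooth variant \cite{sm12} & $T$ & $\log$
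  & two calculus lemmas and an error series\\
KT betting \cite{op16} & $T$ & $\sqrt{\log}$
  & estimates for the Gamma function\\
Mixing over rates \cite{kve15} & $H$ & $\sqrt{\log}$
  & a scalar inequality, then an integral estimate\\
Newton betting \cite{co18} & $H$ & $\sqrt{\log}$
  & the regret bound of Online Newton Step\\
ScInOL$_2$ \cite{kkw19} & $H$ & $\log$
  & a piecewise potential and an error series\\
FreeGrad \cite{mk20} & $H$ & $\sqrt{\log}$
  & a one-step bound for $V^{-1/2}e^{G^2/(2V+2|G|)}$\\
Mirror descent \cite{jc22} & $H$ & $\sqrt{\log}$
  & a stability lemma and an error series\\
\hline
\rule{0pt}{2.3ex}\ALG & $H$ & $\log$ & a scalar inequality\\
\hline
\end{tabular}
\caption{Routes to comparator-adaptive regret.  The middle columns describe
the leading term of the bound.  A bound in terms of $T$ does not imply
\eqr{coord}.  The method of~\cite{kve15} was stated for the experts problem.}
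\label{tab:proofs}
\end{table}

\paragraph{Related Work}
Table~\ref{tab:proofs} lists the main existing arguments.  Several of them
move the logarithm under the square root, which neither~\cite{sm12} nor this
paper does.  Our aim is the simplest route to Eqs.~\eqref{eq:coord}
and~\eqref{eq:ltwo}.

Our update is the \textsc{Smooth-Reward-Doubling} rule of~\cite{sm12}, with
the signed exponential replaced by $\sinh$ and the round counter replaced by
the sum of squared gradients.  The passage from reward to regret also comes
from that paper.  For a known horizon, McMahan and Abernethy~\cite{ma13} add
two mirrored exponential strategies, in effect using $\cosh(G/\sqrt T)$.
Exponential potentials with data-dependent normalization appear
in~\cite{o13,cb17,kkw19}.  The closest result is that of Kempka, Kot{\l}owski
and Warmuth~\cite{kkw19}, who get a bound of the same shape in a
scale-invariant setting.  They round off the corner with a Huber function and
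then sum an overhead incurred on each round.  Mhammedi and Koolen~\cite{mk20}
play, as we do, the derivative of a potential in $(G,V)$ that needs no error
term; verifying this for their potential is their main technical result.
Recent work obtains unconstrained algorithms from an auxiliary regret
minimizer on a cone~\cite{k26,gko26}.

Our scalar inequality is a variant of the familiar bound $e^{z-z^2}\le1+z$
\cite[Lemma~2.4]{cbl06}.  Koolen and van Erven~\cite{kve15} average that
bound over a prior on learning rates, and their analysis of a single round is
as short as ours.  They must then locate the best rate and bound the prior
mass near it.  One can view our proof as using just two rates, $\pm1/\sqrt V$,
which are allowed to move, so that this second stage disappears.

The hyperbolic cosine itself is a classical tool for martingale
inequalities~\cite{p94}, and $\sinh$ is the link function of hypentropy
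mirror descent~\cite{ghs20}.  Our contribution is the exact cancellation in
Lemma~\ref{lem:reward}, which we have not seen elsewhere.

\section{From Reward to Regret}\label{sec:rr}

We first record how a reward guarantee of hyperbolic form bounds regret.
This is the duality of~\cite[Theorem~1]{sm12}, proved here in the form we
need.  The parameter $b$ serves only to match the constants of \eqr{coord};
the natural choice is $b=1$.

\begin{lemma}\label{lem:dual}
Suppose that on some gradient sequence
$\Reward\ge as\cosh(\norm{g_{1:T}}_2/s)-\eps$, where $a,s>0$.  Then on that
sequence, for all $b\ge1$ and $\norm{\xs}_2\le R$,
\[
 \Regret(\xs)\le\eps+bRs\p{\log\p{\frac{2^{1/b}\,bR}{a}}-1}.
\]
\end{lemma}

\begin{proof}
The case $R=0$ is immediate.  Otherwise let $G=\norm{g_{1:T}}_2$, and let $L$
be the logarithm in the statement.  Using
$\cosh y\ge(\cosh y)^{1/b}\ge(e^y/2)^{1/b}$ and then $e^y\ge1+y$,
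\[
 \Reward+\eps\;\ge\;as\,2^{-1/b}e^{G/(bs)}\;=\;bRs\,e^{G/(bs)-L}
 \;\ge\;RG-bRs(L-1).
\]
Since $g_{1:T}\cdot\xs\le RG$, the claim follows.
\end{proof}

\section{Betting with a Hyperbolic Sine}\label{sec:alg}

\subsection{Analysis in One Dimension}

Given a budget $\eps>0$, \ALG{} plays
\begin{equation}\label{eq:alg}
 x_{t+1}=\frac{4\eps\sinh\theta_t}{V_t^{3/2}},
 \qquad\text{where}\qquad
 V_t=4+g_1^2+\dots+g_t^2,\qquad
 \theta_t=\frac{g_{1:t}}{\sqrt{V_t}} .
\end{equation}
In particular $V_0=4$ and $x_1=\theta_0=0$.  While $|\theta_t|$ is small, the
rule resembles gradient descent with a very cautious learning rate.  Once the
gradients show a drift, the bets grow exponentially.

\begin{lemma}\label{lem:reward}
For any $g_1,\dots,g_T\in[-1,1]$, \ALG{} obtains
\[
 \Reward\ge\frac{4\eps}{H+4}\cosh\p{\frac{g_{1:T}}{\sqrt{H+4}}}-\eps .
\]
\end{lemma}

\begin{proof}
For $|z|\le\frac12$ we have
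\[
 e^z\le1+z+(1+z)z^2=(1+z)(1+z^2),
\]
because $e^z\le1+z+\frac12z^2$ for $z\le0$ and $e^z\le1+z+z^2$ for
$0\le z\le1$.  Add this inequality at $z$ and at $-z$, with weights
$\frac12e^\theta$ and $\frac12e^{-\theta}$, to get
\begin{equation}\label{eq:key}
 \cosh(\theta+z)\le(1+z^2)(\cosh\theta+z\sinh\theta)
 \qquad\text{for all }\theta\in\R .
\end{equation}
Let $N_t=4\eps\cosh(\theta_t)/V_t$.  On round $t$ take
$z=g_t/\sqrt{V_{t-1}}$, so that $|z|\le\frac12$, $V_t=(1+z^2)V_{t-1}$, and
$|\theta_t|\le|g_{1:t}|/\sqrt{V_{t-1}}=|\theta_{t-1}+z|$.  Then
\[
 N_t\le\frac{4\eps\cosh(\theta_{t-1}+z)}{(1+z^2)V_{t-1}}
 \le\frac{4\eps\,(\cosh\theta_{t-1}+z\sinh\theta_{t-1})}{V_{t-1}}
 =N_{t-1}+g_tx_t .
\]
Summing over $t$ gives $\Reward\ge N_T-N_0=N_T-\eps$.
\end{proof}

It remains to substitute into Lemma~\ref{lem:dual}.

\begin{theorem}\label{thm:one}
In one dimension, for all $T$ and $|\xs|\le R$, \ALG{} satisfies both
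\begin{align}
 \Regret(\xs)&\le\eps+R\sqrt{H+4}
   \p{\log\p{\frac R{2\eps}(H+4)^{3/2}}-1},\label{eq:sharp}\\
 \Regret(\xs)&\le\eps+cR\sqrt{H+1}
   \p{\log\p{\frac R\eps(2H+2)^{5/2}}-1}.\label{eq:match}
\end{align}
\end{theorem}

\begin{proof}
The function $s\mapsto s^{-2}\cosh(g_{1:T}/s)$ is decreasing.  So by
Lemma~\ref{lem:reward}, Lemma~\ref{lem:dual} applies with any
$s\ge\sqrt{H+4}$ and $a=4\eps/s^3$.  Taking $s=\sqrt{H+4}$ and $b=1$ gives
\eqr{sharp}.  Taking $s=2\sqrt{H+1}$ and $b=c/2$ gives \eqr{match}, because
$2^{2/c}c<2^{2/3}\cdot3.5<5.6<2^{5/2}$, and hence
\begin{equation}\label{eq:const}
 \frac{2^{1/b}\,b}{a}=\frac{2^{2/c}c\,(H+1)^{3/2}}{\eps}
 \le\frac{(2H+2)^{5/2}}{\eps}.
\end{equation}
\end{proof}

Lemma~\ref{lem:reward} also covers the epoch-free guarantee
of~\cite[Theorem~6]{sm12}.  With $\eps=\eta/2$ and $H\le T$, it gives
$\Reward\ge\frac{\eta}{T+5}\exp\big(|g_{1:T}|/\sqrt{T+5}\big)-0.5\eta$, which
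is that bound with $0.5$ in place of $1.76$.

\subsection{Extension to $n$ Dimensions}

As in~\cite{sm12}, we split the budget evenly among the coordinates.

\begin{theorem}\label{thm:main}
Run a copy of \ALG{} with budget $\eps/n$ on each coordinate.  Then
Eqs.~\eqref{eq:coord} and~\eqref{eq:ltwo} hold for all $T$, all
$g_1,\dots,g_T\in[-1,1]^n$, and all $\xs\in\R^n$.
\end{theorem}

\begin{proof}
Regret is additive over coordinates, so summing \eqr{match} with $R=|\xs_i|$
and budget $\eps/n$ gives \eqr{coord}.

For \eqr{ltwo} we sum the rewards instead.  The weights
$p_i=(H_i+1)/(H+n)$ add up to one and satisfy
$1/(H_i+1)\ge p_i(H+n)/(H+1)^2$.  The function
$\cosh\sqrt y=\sum_k y^k/(2k)!$ is convex for $y\ge0$.  So
Lemma~\ref{lem:reward} (with $H_i+4\le4(H_i+1)$) and Jensen's inequality give
\[
 \Reward+\eps
 \ge\frac\eps n\sum_{i=1}^n\frac1{H_i+1}
     \cosh\p{\frac{g_{1:T,i}}{2\sqrt{H_i+1}}}
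 \ge\frac{\eps(H+n)}{n(H+1)^2}
     \cosh\p{\frac{\norm{g_{1:T}}_2}{2\sqrt{H+n}}}.
\]
Since $H+n\ge H+1$, Lemma~\ref{lem:dual} applies with $s=2\sqrt{H+n}$ and
$a=\eps/\big(2n(H+1)^{3/2}\big)$.  Take $b=c/2$ and $R=\norm{\xs}_2$, and use
\eqr{const} with $\eps/n$ in place of $\eps$.
\end{proof}

\section{A Dimension-Free Algorithm}\label{sec:free}

When $\norm{g_t}_2\le1$, there is no need to split the budget.  Let
$V_t=4+\norm{g_1}_2^2+\dots+\norm{g_t}_2^2$ and
$\theta_t=g_{1:t}/\sqrt{V_t}\in\R^n$, and play
\begin{equation}\label{eq:vec}
 x_{t+1}=\frac{4\eps\sinh\norm{\theta_t}_2}{V_t^{3/2}}\,
         \frac{\theta_t}{\norm{\theta_t}_2},
\end{equation}
with $x_{t+1}=0$ when $\theta_t=0$.

\begin{theorem}\label{thm:free}
If $\norm{g_t}_2\le1$ for all $t$, the algorithm of \eqr{vec} satisfies
Eqs.~\eqref{eq:sharp} and~\eqref{eq:match} for all $\norm{\xs}_2\le R$, in
every dimension.
\end{theorem}

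The proof, in Appendix~\ref{app}, shows that the worst gradient is parallel
to the current gradient sum.  This reduction is borrowed
from~\cite{mo14,op16}.

\section{Lower Bounds}\label{sec:lower}

Some logarithmic factor is unavoidable.  Theorem~7 of~\cite{sm12} is the
following statement with $\beta=0.336$, for infinitely many $T$.  Sharper
lower bounds have since appeared~\cite{o13,zcp22}, and we claim no novelty
here.  For completeness, Appendix~\ref{app} gives a proof that combines the
averaging argument of~\cite{sm12} with Cram\'er's classical change of measure.

\begin{theorem}\label{thm:lower}
Suppose a one-dimensional algorithm guarantees $\Regret(0)\le\eps$.  Fix
$\xs\ne0$ and $0<\beta<\sqrt2$.  For every sufficiently large $T$, some
sequence in $\{-1,1\}^T$ forces
\[
 \Regret(\xs)\ge\beta|\xs|\sqrt{T\log\p{\frac{|\xs|\sqrt T}{\eps}}} .
\]
\end{theorem}

The $n$-dimensional version~\cite[Theorem~8]{sm12} asks for one comparator of
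prescribed $L_1$ norm.  It follows by placing the comparator and the
gradients on a single axis.

\section{Future Work}

A potential that grows like $e^{|\theta|}$ leaves the logarithm outside the
square root.  The sharper bounds in Table~\ref{tab:proofs} correspond to
growth exponential in $\theta^2$.  It would be interesting to find a
potential of that kind, still adaptive to $H$, whose analysis reduces to a
cancellation as direct as the one in Lemma~\ref{lem:reward}.

\appendix
\section{Proofs}\label{app}

Here we prove the two supplementary theorems.  Neither is used in the proof
of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Fix a round $t$.  Write $\theta_{t-1}=\alpha u$, with $\alpha\ge0$ and $u$ a
unit vector.  Let $z=g_t/\sqrt{V_{t-1}}$ and $\zeta=\norm z_2\le\frac12$.
For every $y\in[-\zeta,\zeta]$,
\[
 \cosh\sqrt{\alpha^2+2\alpha y+\zeta^2}
 \le(1+\zeta^2)(\cosh\alpha+y\sinh\alpha).
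\]
Indeed, the left side is convex in $y$, the right side is affine, and at
$y=\pm\zeta$ the inequality is \eqr{key}.  At $y=u\cdot z$ the left side
equals $\cosh\norm{\theta_{t-1}+z}_2$, which is at least
$\cosh\norm{\theta_t}_2$.  Multiply by $4\eps/V_t$ and use
$V_t=(1+\zeta^2)V_{t-1}$.  This shows that
$N_t=4\eps\cosh(\norm{\theta_t}_2)/V_t$ satisfies
$N_t\le N_{t-1}+g_t\cdot x_t$.  Hence Lemma~\ref{lem:reward} holds with
$\norm{g_{1:T}}_2$ in place of $g_{1:T}$, and the proof of
Theorem~\ref{thm:one} applies with the same replacement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By symmetry assume $\xs>0$.  Let $G=g_{1:T}$ and $W=\Reward+\eps\ge0$.  (For
a randomized algorithm, average reward and regret over its internal
randomness.)  Under the uniform distribution $P$ on $\{-1,1\}^T$ every bet is
fair, so $\E_P[W]=\eps$.

Choose $\alpha$ with $\beta/\sqrt2<\alpha<1$, and put
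$\lambda=\alpha\sqrt{(\log T)/T}$.  Let $Q$ have density
$D=e^{\lambda G}/(\cosh\lambda)^T$ with respect to $P$.  Under $Q$ the $g_t$
are independent, with mean $\tanh\lambda$ and variance at most $1$.  By
Chebyshev's inequality, the event $A=\{|G-T\tanh\lambda|\le2\sqrt T\}$ has
$Q(A)\ge\frac34$.  Since $\tanh\lambda\sim\lambda$ and
$\log\cosh\lambda\sim\lambda^2/2$ as $T\to\infty$, we have, uniformly on $A$,
\[
 G=(\alpha+o(1))\sqrt{T\log T}
 \qquad\text{and}\qquad
 \log D=\p{\alpha^2/2+o(1)}\log T .
\]
For large $T$ this gives $D\le\sqrt T$ on $A$, so
\[
 \eps=\E_Q[W/D]\ge\frac{3}{4\sqrt T}\min_A W .
\]
Thus some sequence in $A$ has $\Reward\le\frac43\eps\sqrt T$.  On that
sequence,
\[
 \Regret(\xs)\ge\xs G-\tfrac43\eps\sqrt T=(\alpha+o(1))\,\xs\sqrt{T\log T}.
\]
The theorem follows because $\log T=(2+o(1))\log(\xs\sqrt T/\eps)$ and
$\sqrt2\,\alpha>\beta$.
\end{proof}

\end{document}
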